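# Population recovery by least squares

Claude

*Autonomous unpublished manuscript*

**Abstract** Wigderson and Yehudayoff showed that a distribution on $k$ unknown vectors of length $n$ can be learned in quasi-polynomial time from samples in which most coordinates are erased, or in which each bit is flipped with probability close to $1/2$. We give a short, self-contained proof of their theorem, including the case of unknown noise. The main step estimates the probability of a given vector by minimizing one quadratic form in the observed low-order moments. This step needs no knowledge of the population and uses no previously recovered probabilities, so errors do not accumulate. The dependence of the running time on $n$ drops from $n^{O(\log k)}$ to nearly linear. Partial identification graphs are not needed, but we also give a short construction of them.

**Keywords** Population recovery · Interpolation · Christoffel function

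## 1 Introduction

A small population leaves a trace in its samples even when every sample is badly damaged. Wigderson and Yehudayoff (2016), henceforth WY, turned this into a general recovery algorithm. This note derives their theorem from three elementary facts: one about interpolation, one about a quadratic form, and one about a search tree. The only outside result used is Hoeffding's inequality.

**A roadmap** Section 1.1 states the results. Sections 1.2 and 1.3 explain where the difficulty lies and how we avoid it. Section 1.4 compares the proof with earlier ones and credits its ingredients.

### 1.1 Recovery problems

Picture an archive with many copies of a text that circulated in a few versions. In each copy most letters have faded, or nearly half were miscopied. The archivist wants to restore the versions and learn how common each one was.

#### 1.1.1 Definitions and results

Let $\Sigma$ be an alphabet with at least two symbols. Let $\pi$ be an unknown distribution on $\Sigma^n$ whose unknown support $V$ has size at most $k$. A sample $v'$ is produced by drawing $v$ from $\pi$ and damaging its coordinates independently, in one of two ways.

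**Lossy samples** A coordinate is kept with probability $\mu>0$, and otherwise becomes "?".

**Noisy samples** The alphabet is binary, and a coordinate is flipped with probability $(1-\nu)/2$, where $0<\nu\le 1$.

We write $\rho$ for $\mu$ or $\nu$, according to the model. Let $0<\alpha,\delta<1$. An algorithm *recovers* $\pi$ if, with probability at least $1-\delta$, it outputs a set $V'$ and a distribution $\pi'$ on $V'$ with $\|\pi-\pi'\|_1<\alpha$. This implies what WY require, namely that $V'$ contains all vectors of probability above $\alpha$ and that $|\pi(v)-\pi'(v)|<\alpha$ on $V'$.

Logarithms are to base 2, and in running times $\log k$ is read as 1 when $k=1$. We count arithmetic operations. Our algorithms only average rational numbers and solve linear systems, so their bit complexity is polynomially related.

**Theorem 1.1** *In both models there is an algorithm that, given $k,\alpha,\delta$ and $\rho$, recovers $\pi$ in time*
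$$(k/\rho)^{O(\log k)}\cdot n|\Sigma|\,\alpha^{-2}\log(n|\Sigma|/\delta).$$

**Theorem 1.2** *If $n>\log k$, there is an algorithm that, given $k,\alpha,\delta$ but not $\nu$, recovers $\pi$ from noisy samples in time*
$$\mathsf{poly}\big(n,\ (1/\alpha)^{\log k},\ (1/\nu)^{\log k},\ k^{\log^2k},\ \log(1/\delta)\big).$$

As in WY, the time bound for unknown $\nu$ is part of the event of probability $1-\delta$. These two statements contain Theorems 1.1 and 1.2 of WY.

We also reprove their combinatorial Theorem 1.5. For $S\subseteq[n]$, let $v[S]$ be the restriction of $v$ to $S$, and let $I(v,S)=\{u\in V:u[S]=v[S]\}$. A choice of sets $S_v$, one for each $v\in V$, defines a *partial identification (PID) graph*, with an edge from $v$ to every $u\neq v$ in $I(v,S_v)$. Its *width* is $\max_v|S_v|$ and its *depth* is the length of a longest directed path. Its *cost* is the largest number of directed paths starting at one vertex.

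**Theorem 1.3** *Given $V\subseteq\Sigma^n$ of size $k$, one can find in time $\mathsf{poly}(n,k)$ an acyclic PID graph of width and depth at most $\log k$, and of cost at most $k^{\log k}$.*

### 1.2 Recovery when vectors are known

In both models, the expectation under $\pi$ of a low-degree polynomial with small coefficients is easy to estimate. For each $w\in V$ there is such a polynomial $p_w$ that equals 1 at $w$ and 0 on the rest of $V$. Hence $\pi(w)=\mathbb E\,p_w$ can be estimated, provided that we know $V$ and can write $p_w$ down.

### 1.3 Recovery when vectors are unknown

The difficulty comes from members of $V$ that are too rare to have been found. A polynomial built without them may be very large on them, and then they spoil the estimate. WY deal with this by uncovering the population in layers, subtracting earlier layers and changing the thresholds at each step.

We use squares instead. For *every* polynomial $p$ with $p(w)=1$,
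$$\mathbb E\,p^2\ \ge\ \pi(w),$$
and equality holds for $p=p_w$. So $\pi(w)$ is the minimum of a quadratic form that we can estimate, subject to one linear constraint that we know. It is enough that $p_w$ exists, and we never have to find it. Once probabilities can be queried in this way, a simple search finds the population.

### 1.4 Discussion and related work

**Identification** The existence of the polynomials $p_w$ follows from the PID graphs of WY, and Lovett and Zhang (2015) construct related polynomials. The dual statement is that a sparse function has a large low-order moment. De, O'Donnell and Servedio (2018, Sect. 2.1) prove it by an argument of Saks. Lee, Jiang and Sharma (2026, Lemma 5.3) prove it by induction on the support size, and our Lemma 2.1 is essentially the primal form of that induction. We do not claim this lemma as new. Our proof of Theorem 1.3 keeps the halving observation of WY, and replaces their extension procedure and local search by $\log k$ fixed rounds.

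**Unknown populations** Our main simplification is in the step from identification to recovery. WY point out that the reduction of Dvir et al. (2012) to a known population does not suffice for their algorithm. They replace it by the layered procedure above, which enumerates all sets of $\log k$ coordinates and is analyzed by a simultaneous induction on four statements. The recovery theorem of De, O'Donnell and Servedio (2018, Theorem 2.1), which concerns rankings, assumes a lower bound on all nonzero probabilities. Lemma 3.2 below needs neither layers nor such an assumption.

**Faster algorithms** Better dependence on $k$ is known by harder arguments, and we do not match it. Moitra and Saks (2013) obtain polynomial time for lossy samples using complex analysis; see also Polyanskiy, Suresh and Wu (2017). For known noise, Lovett and Zhang (2015) obtain $k^{O(\log\log k)}$, and De, Saks and Tang (2016) obtain a polynomial bound. The latter proof combines the Lovett–Zhang method with Möbius inversion and the Moitra–Saks theorem. It works with a known superset of $V$, citing Dvir et al. for the reduction. Lovett and Zhang (2017) study unknown noise further.

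**Borrowed tools** The minimum of $\mathbb E\,p^2$ subject to $p(w)=1$ is the classical *Christoffel function*, and it is a classical fact that it bounds the mass at $w$ from above. See Lasserre, Pauwels and Putinar (2022) for background, and Pauwels, Bach and Vert (2018) and Marx et al. (2019) for regularized versions. We know of no earlier use of it in population recovery.

Our search is a variant of the prefix searches of Goldreich and Levin (1989), Kushilevitz and Mansour (1993) and Dvir et al. It fixes a coordinate only when that coordinate splits the population, exploiting the familiar fact that fewer than $k$ coordinates separate $k$ vectors. The idea of finding $\nu$ from the sparsity of a short marginal is due to WY.

### 1.5 Organization

Section 2 is combinatorial. Section 3 estimates probabilities from samples, and Sect. 4 carries out the search. The proof of Theorem 1.1 consists of Sects. 2.1, 3.1, 3.2 and 4.

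## 2 Identification

### 2.1 Identifying polynomials

Let $J$ be a finite set. We write polynomials on $\{\pm1\}^J$ as $p(y)=\sum_{S\subseteq J}c_S\prod_{i\in S}y_i$, and put $\|p\|=\sum_S|c_S|$. Since $y_i^2=1$, multiplying by $(1\pm y_i)/2$ does not increase this norm, and raises the degree by at most one.

**Lemma 2.1** *Let $d\ge0$ be an integer and let $W\subseteq\{\pm1\}^J$ have size less than $2^{d+1}$. For every $w\in W$ there is a polynomial $p_w$ of degree at most $d$, with $\|p_w\|\le|W|^d$, that is 1 at $w$ and 0 on $W\setminus\{w\}$.*

*Proof* We use induction on $d$. If $d=0$ then $W=\{w\}$, and we take $p_w=1$.

Let $d\geq1$. Call $w$ a *minority* vector if, for some $i$, the set $H=\{u\in W:u_i=w_i\}$ has size at most $|W|/2$. In this case, take the polynomial given by induction for $w$ in $H$ and multiply it by $(1+w_iy_i)/2$. The product has the required values, degree at most $d$, and norm at most $|W|^{d-1}$.

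Two distinct vectors differ in some coordinate, so at least one of them is a minority vector. Thus at most one vector $w$ remains. For it take $p_w=1-\sum_{u\in W\setminus\{w\}}p_u$, whose norm is at most $1+(|W|-1)|W|^{d-1}\le|W|^d$. ∎

### 2.2 PID graphs

This subsection is not used later.

> **PID construction**
>
> **Initialize:** In round 0, every $v\in V$ chooses the empty set.
>
> **Iterate:** In round $j\ge1$, the candidates are the sets $S\cup\{i\}$, where $i\in[n]$ and $S$ was chosen by some vector in round $j-1$. Every $v\in V$ chooses one candidate $T$ with $|I(v,T)|\le k/2^j$, if there is one. Stop when no vector chooses.
>
> **Output:** For each $v$, the last set $S_v$ that it chose.

*Proof of Theorem 1.3* Let $r(v)$ be the last round in which $v$ chose. Since $1\le|I(v,S_v)|\le k/2^{r(v)}$, we have $|S_v|\le r(v)\le\log k$. Each round has at most $kn$ candidates, so the time is polynomial.

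Let $(v,u)$ be an edge, and pick $i$ with $u_i\ne v_i$. The sets $I(v,S_v\cup\{i\})$ and $I(u,S_v\cup\{i\})$ are disjoint subsets of $I(v,S_v)$, so one of them has size at most $k/2^{r(v)+1}$. Hence $v$ or $u$ chooses in round $r(v)+1$, and it is not $v$. So $r$ strictly increases along edges, and the graph is acyclic of depth $D\le\log k$. Its cost is at most $\sum_{j=0}^D(k-1)^j\le k^D$. ∎

## 3 Estimating the probability of a pattern

A *pattern* is an element $x\in\Sigma^J$ for some $J\subseteq[n]$, and its *size* is $|J|$. A vector $v$ *matches* $x$ if $v[J]=x$. Let $\pi(x)$ be the total probability of the vectors that match $x$. From now on fix
$$d=\lfloor\log(k+1)\rfloor,\qquad K=(k+1)^d,\qquad \tau=\frac{\alpha}{7k},\qquad \eta=\frac{\tau}{4K^3}.$$
Our aim is to estimate $\pi(x)$ to within $\tau$ for any pattern of size at most $k$.

### 3.1 The estimation phase

Given $x\in\Sigma^J$ and $v$ drawn from $\pi$, define $y\in\{\pm1\}^J$ by $y_i=1$ if $v_i=x_i$ and $y_i=-1$ otherwise. The *moment* of $x$ is
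$$m(x)=\mathbb E\prod_{i\in J}y_i .$$
The next lemma tolerates a slight overestimate $t$ of $\rho$. When $\rho$ is known, take $t=\rho$.

**Lemma 3.1** *Suppose we are given $t\in[\rho,1]$ with $1-\rho/t\le\eta/(4d)$. From $s=O\big(t^{-4d}\eta^{-2}d\log(n|\Sigma|/\delta)\big)$ samples we can define estimates $m'(x)$, each computable in time $O(ds)$, such that with probability at least $1-\delta/2$,*
$$|m'(x)-m(x)|\le\eta\quad\text{for all patterns }x\text{ of size at most }2d.\tag{3.1}$$

*Proof* For a sample $v'$, let $y_i'$ be $1$ if $v_i'=x_i$, $0$ if $v'_i$ is "?", and $-1$ otherwise. In both models, conditioned on $v$, the $y'_i$ are independent with means $\rho y_i$. Let $m'(x)$ be the sample average of $t^{-|J|}\prod_{i\in J}y_i'$. Its expectation is $(\rho/t)^{|J|}m(x)$, which is within $2d(1-\rho/t)\le\eta/2$ of $m(x)$.

Hoeffding's inequality (1963) says that an average of $s$ independent variables in $[-B,B]$ deviates from its mean by more than $\varepsilon$ with probability at most $2e^{-s\varepsilon^2/(2B^2)}$. Apply it with $B=t^{-2d}$ and $\varepsilon=\eta/2$, and take a union bound over the at most $(n|\Sigma|+1)^{2d}$ patterns. ∎

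We store the samples and compute $m'(x)$ only when it is needed.

### 3.2 The aggregation phase

> **Probability estimate**
>
> **Input:** A pattern $x\in\Sigma^J$ with $|J|\le k$.
>
> **Statistics:** Form the symmetric matrix $M'$ with entries $M'_{S,T}=m'(x[S\triangle T])$, where $S,T$ range over the subsets of $J$ of size at most $d$. Let $A=M'+2K\eta\,\mathrm{Id}$.
>
> **Output:** $\lambda(x)=1/(\mathbf 1^{\top}A^{-1}\mathbf 1)$, where $\mathbf 1$ denotes the all-ones vector.

The matrix has at most $(|J|+1)^d\le K$ rows.

**Lemma 3.2** *If (3.1) holds, then $A$ is positive definite and $\pi(x)\le\lambda(x)<\pi(x)+\tau$.*

*Proof* Let $y$ be as in Sect. 3.1, so that $\pi(x)=\Pr[y=\mathbf 1]$. Let $p$ be a polynomial of degree at most $d$, with coefficient vector $c$. Then
$$\mathbb E\,p(y)^2=\sum_{S,T}c_Sc_T\,m(x[S\triangle T]).$$
By (3.1), this differs from $c^\top M'c$ by at most $\eta\|c\|_1^2\le K\eta\|c\|_2^2$. Therefore
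$$\mathbb E\,p(y)^2+K\eta\|c\|_2^2\ \le\ c^\top Ac\ \le\ \mathbb E\,p(y)^2+3K\eta\|c\|_2^2.\tag{3.2}$$
In particular, $A$ is positive definite. By Cauchy–Schwarz, $(\mathbf 1^\top c)^2\le(c^\top Ac)(\mathbf 1^\top A^{-1}\mathbf 1)$, with equality for multiples of $A^{-1}\mathbf 1$. As $\mathbf 1^\top c=p(\mathbf 1)$, this gives
$$\lambda(x)=\min\{c^\top Ac:\ p(\mathbf 1)=1\}.$$

Every $p$ with $p(\mathbf 1)=1$ has $\mathbb E\,p(y)^2\ge\Pr[y=\mathbf 1]$. So (3.2) gives $\lambda(x)\ge\pi(x)$.

For the upper bound, let $W$ consist of $\mathbf 1$ and the possible values of $y$. Then $|W|\le k+1<2^{d+1}$. Lemma 2.1 with $w=\mathbf 1$ gives a polynomial $p$ with $p(\mathbf 1)=1$, $\mathbb E\,p(y)^2=\pi(x)$ and $\|c\|_2\le\|p\|\le K$. So (3.2) gives $\lambda(x)\le\pi(x)+3K^3\eta<\pi(x)+\tau$. ∎

### 3.3 Unknown noise parameter

For Theorem 1.2 we have to find the number $t$ required by Lemma 3.1. We undo more and more noise, and stop when some short prefix appears to have probability almost zero.

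Identify the alphabet with $\{\pm1\}$, and let $\ell=\lfloor\log k\rfloor+1$. Then $2^\ell>k$, and the assumption $n>\log k$ gives $\ell\le n$. For $0<t\le1$ and $z\in\{\pm1\}^\ell$, put
$$F(t,z)=\mathbb E\prod_{i=1}^\ell\frac{1+z_iv_i'/t}{2}=\mathbb E\prod_{i=1}^\ell\frac{1+(\nu/t)z_iv_i}{2},\qquad g(t)=\min_zF(t,z).$$
The first product depends only on the sample and has absolute value at most $t^{-\ell}$. So $g(t)$ can be estimated without knowing $\nu$.

> **Noise search**
>
> **Initialize:** Let $\beta=\eta/(4d)$ and $\gamma=(\beta/2)^\ell/3$.
>
> **Iterate:** For $j=0,1,2,\dots$, set $t=(1-\gamma)^j$. Using fresh samples, estimate $g(t)$ to within $\gamma$, with failure probability at most $\delta2^{-j-2}$.
>
> **Output:** The first $t$ whose estimate is at most $2\gamma$.

**Lemma 3.3** *With probability at least $1-\delta/2$, the output satisfies $t\in[\nu,1]$ and $1-\nu/t\le\beta$, and the running time is $\mathsf{poly}(n,\nu^{-\ell},1/\gamma,\log(1/\delta))$.*

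*Proof* For $t\ge\nu$, let $\theta=(1-\nu/t)/2\in[0,1/2]$. The $i$-th factor of the second product is $\theta$ if $z_i\ne v_i$, and $1-\theta\geq\theta$ otherwise. Since $2^\ell>k$, some $z$ is not a prefix of any member of $V$, and for this $z$ there is always a factor equal to $\theta$. Hence
$$\theta^\ell\le g(t)\le\theta .$$

With probability at least $1-\delta/2$, all estimates are within $\gamma$. Assume this. The last value $t=(1-\gamma)^j$ that is at least $\nu$ has $\theta<\gamma/2$, so its estimate would be below $2\gamma$. The search therefore stops at some $t\ge\nu$. There $\theta^\ell\le g(t)\le3\gamma$, which says that $1-\nu/t\le\beta$.

There are at most $1+\ln(1/\nu)/\gamma$ rounds. By Hoeffding's inequality and a union bound over $z$, round $j$ needs $O\big(t^{-2\ell}\gamma^{-2}(\ell+j+\log(1/\delta))\big)$ samples. It computes $2^\ell\le1/\gamma$ averages of them. ∎

## 4 A population recovery algorithm

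### 4.1 The algorithm

Call a pattern $x$ *heavy* if $\lambda(x)\ge\tau$. An *extension* of $x\in\Sigma^J$ at a coordinate $i\notin J$ is a pattern on $J\cup\{i\}$ that agrees with $x$ on $J$.

> **Search$(x)$**, for $x\in\Sigma^J$
>
> **Compute:** Find the heavy extensions of $x$ at every $i\notin J$.
>
> **Split:** If some $i$ has at least two heavy extensions, pick one such $i$ and call Search on each heavy extension at $i$.
>
> **Complete:** Otherwise, if every $i\notin J$ has exactly one heavy extension, let $v\in\Sigma^n$ be the vector that matches $x$ and all these extensions. Add $v$ to $V'$ and set $f(v)=\lambda(x)$.

The algorithm starts with $V'=\emptyset$ and $f=0$, runs Search on the empty pattern, and outputs $V'$ and $\pi'=f/\|f\|_1$.

### 4.2 Analysis

**Lemma 4.1** *If (3.1) holds, then there are fewer than $2k$ calls to Search, only patterns of size at most $k$ are examined, and $\|\pi-\pi'\|_1<\alpha$.*

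*Proof* Call $v\in V$ *large* if $\pi(v)\ge\tau$, and *small* otherwise. For patterns of size at most $k$, Lemma 3.2 gives two facts:

(a) A heavy pattern is matched by some member of $V$.

(b) A pattern matched by a large vector is heavy.

*The tree of calls is small.* We claim that in every call, $x$ is matched by at least one and at most $k-|J|$ members of $V$. This holds at the root. If it holds for $x$, then $|J|\le k-1$, so (a) applies to the extensions of $x$. In a split there are at least two children, and they are matched by disjoint nonempty subsets of the members matching $x$. Each child thus loses at least one member, which proves the claim.

No vector matches two different leaves, so there are at most $k$ leaves. Every internal node has at least two children, so there are fewer than $2k$ calls.

*Large vectors are found.* By (b), a large vector $v$ that matches an internal node matches one of its children. So $v$ matches some leaf $x$. At every $i\notin J$, the extension of $x$ matched by $v$ is heavy, and it is the only heavy one because $x$ is a leaf. So this leaf outputs $v$.

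*The weights are accurate.* Write $\pi=\pi_L+\pi_S$, where $\pi_L$ and $\pi_S$ are the restrictions of $\pi$ to large and to small vectors. Then $\|\pi_S\|_1\le k\tau$. If a leaf $x$ outputs $v$, then by the previous paragraph no large vector other than $v$ matches $x$. So $\pi(x)=\pi_L(v)+\pi_S(x)$, and Lemma 3.2 gives
$$0\le f(v)-\pi_L(v)\le\pi_S(x)+\tau .$$
Both $f$ and $\pi_L$ vanish outside $V'$. Summing over the leaves gives $\|f-\pi_L\|_1\le2k\tau$, and so $\|f-\pi\|_1\le3k\tau<1$. In particular, $f\ne0$. Normalizing moves $f$ by $\big|\|f\|_1-1\big|\le3k\tau$ in $\ell_1$. Hence $\|\pi'-\pi\|_1\le6k\tau<\alpha$. ∎

*Proof of Theorem 1.1* Apply Lemma 3.1 with $t=\rho$, and then Lemma 4.1. The algorithm computes $O(kn|\Sigma|)$ values of $\lambda$. Each takes at most $K^2$ moment estimates and one linear system of order at most $K$, for a cost of $O(K^2ds+K^3)$. Substituting $K$ and $s$ gives the stated time. To keep this bound when (3.1) fails, abort upon a division by zero or when a size bound of Lemma 4.1 is exceeded. ∎

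*Proof of Theorem 1.2* Obtain $t$ from Lemma 3.3, and run the same algorithm with this $t$ on fresh samples. The total failure probability is at most $\delta$. Since $t\ge\nu$, the second stage obeys the time bound of Theorem 1.1. For the first stage, $1/\beta=k^{O(\log k)}/\alpha$, and so $1/\gamma=k^{O(\log^2k)}(1/\alpha)^{O(\log k)}$. ∎

**Comments** For Theorem 1.1, the sampler enters only through Lemma 3.1. The proof therefore also covers erasure combined with noise, with $\rho=\mu\nu$. It needs the damage to be only $2d$-wise independent, which is about twice the independence that WY need.

## 5 Future work

The running time is quasi-polynomial for two reasons: the norm bound in Lemma 2.1, and the order of the matrix $A$. Can a polynomial-size family of monomials, chosen from the data, remove both? A positive answer could give an equally elementary polynomial-time algorithm for known noise.

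## References

De, A., O'Donnell, R., & Servedio, R. (2018). Learning sparse mixtures of rankings from noisy information. arXiv:1811.01216.

De, A., Saks, M., & Tang, S. (2016). Noisy population recovery in polynomial time. In *FOCS*. arXiv:1602.07616.

Dvir, Z., Rao, A., Wigderson, A., & Yehudayoff, A. (2012). Restriction access. In *ITCS* (pp. 19–33).

Goldreich, O., & Levin, L. (1989). A hard-core predicate for all one-way functions. In *STOC*.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, *58*, 13–30.

Kushilevitz, E., & Mansour, Y. (1993). Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, *22*(6), 1331–1348.

Lasserre, J. B., Pauwels, E., & Putinar, M. (2022). *The Christoffel–Darboux kernel for data analysis*. Cambridge University Press.

Lee, S., Jiang, L., & Sharma, K. (2026). Learning sparse quantum states from single-qubit measurements. arXiv:2609.35648.

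Lovett, S., & Zhang, J. (2015). Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. In *STOC*.

Lovett, S., & Zhang, J. (2017). Noisy population recovery from unknown noise. In *COLT* (pp. 1417–1431).

Marx, S., Pauwels, E., Weisser, T., Henrion, D., & Lasserre, J. B. (2019). Semi-algebraic approximation using Christoffel–Darboux kernel. arXiv:1904.01833.

Moitra, A., & Saks, M. (2013). A polynomial time algorithm for lossy population recovery. In *FOCS*. arXiv:1302.1515.

Pauwels, E., Bach, F., & Vert, J.-P. (2018). Relating leverage scores and density using regularized Christoffel functions. arXiv:1805.07943.

Polyanskiy, Y., Suresh, A. T., & Wu, Y. (2017). Sample complexity of population recovery. In *COLT*. arXiv:1702.05574.

Wigderson, A., & Yehudayoff, A. (2016). Population recovery and partial identification. *Machine Learning*, *102*, 29–56.
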